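\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{overview}{Overview}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cc}{\mathrm{c}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{The exact modulus of continuity of operator capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bez--Gauvan--Tsuji proved that the capacity of completely positive operators is locally H\"older continuous. We compute the modulus of continuity of its homogeneous form exactly, in trace norm, for all dimensions and at all scales. The same formula holds for unconstrained geometric programs and for capacities arising from reductive group actions, and it rests on a diameter bound for near-minimisers in which equality occurs. We also determine the pointwise H\"older exponent of capacity at every individual operator, together with the coefficient of the leading term in every direction.
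\end{abstract}

\maketitle

\section{Background and motivation}

Let $\mathscr{T}_{n,m}$ be the cone of \emph{completely positive} operators from $\CC^{n\times n}$ to $\CC^{m\times m}$. Its elements are the maps $\T(X)=\sum_s A_sXA_s^*$ built from finitely many Kraus operators $A_s\in\CC^{m\times n}$. We leave aside the trivial case $n=m=1$. The \emph{capacity} of $\T$ is
\[
\capa(\T)=\inf_{X\succ0}\frac{\det(\T(X))}{\det(X)^{m/n}},
\]
and we shall also use its homogeneous form $\cc(\T):=m\,\capa(\T)^{1/m}$. For a linear map $\T$ between these matrix spaces, $\|\T\|$ is the operator norm induced by the Hilbert--Schmidt norms, and $\|\T\|_1$ is the trace norm of the Choi matrix $\sum_{j,k}e_je_k^*\otimes\T(e_je_k^*)$. On $\mathscr{T}_{n,m}$ we have $\|\T\|_1=\Tr\T(I)$.

Capacity was introduced by Gurvits \cite{Gurvits} to analyse operator scaling. Garg--Gurvits--Oliveira--Wigderson \cite{GGOW1,GGOW2} related it to the Brascamp--Lieb constant and obtained a logarithmic continuity estimate at rational operators. The strongest continuity statement we know of in the literature is due to Bez--Gauvan--Tsuji \cite[Theorem 3.4]{BGT}: for some $\alpha=\alpha(n,m)>0$,
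\begin{equation}\label{e:BGT}
|\capa(\T)-\capa(\T')|\le C_{\mathscr K}\|\T-\T'\|^\alpha
\end{equation}
on each compact set $\mathscr K\subset\mathscr{T}_{n,m}$. Their proof uses a diameter bound for geometric programs due to Bennett--Bez--Buschenhenke--Cowling--Flock \cite{BBBCF}, and identifies neither the best exponent nor the best constant.

Even with the best exponent, \eqref{e:BGT} would leave two questions open. The first is by how much, exactly, a perturbation of a given size can change capacity. For $N>1$ put
\begin{equation}\label{e:omega}
\omega_N(t):=
\begin{cases}
N\,t^{1/N}\Big(\dfrac{1-t}{N-1}\Big)^{1-1/N} & \text{if } 0\le t\le 1/N,\\[1mm]
1 & \text{if } t\ge 1/N,
\end{cases}
\end{equation}
and write $L:=\operatorname{lcm}(n,m)$ and $g:=\gcd(n,m)$. Our main result, Theorem \ref{t:main}, is the identity
\begin{equation}\label{e:main}
\max\big\{|\cc(\T)-\cc(\T')| : \|\T\|_1,\|\T'\|_1\le1,\ \|\T-\T'\|_1\le t\big\}=\omega_L(t)
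\end{equation}
for all $t\ge0$, where $\T,\T'$ range over $\mathscr T_{n,m}$. It is a counterpart for capacity of Audenaert's sharp continuity bound for entropy \cite{Aud}. When $n=m$ we also find the maximum with $\cc(\T)$ prescribed, and hence the exact modulus of $\capa$ itself. In the norm used in \eqref{e:BGT}, the method gives
\begin{equation}\label{e:three}
|\capa(\T)-\capa(\T')|\le 3R^{\,n-1/n}\|\T-\T'\|^{1/n}
\qquad(n=m,\ \ \|\T\|,\|\T'\|\le R).
\end{equation}
When $n\ne m$ our exact formula is for $\cc$ only. For $\capa$ we complement it by showing that the best exponent in \eqref{e:BGT} is $1/\max\{g,n/g\}$.

The second question is how capacity behaves near a \emph{given} operator, which may be far from the worst case. We determine the pointwise exponent at every $\T\in\mathscr T_{n,m}$ (Theorem \ref{t:pointwise}). If $\capa(\T)>0$ it is $1/\ell$, where $\ell$ is the length of a canonical filtration and plays the part of the size of the largest Jordan block of a matrix. We also compute the coefficient of the leading term for every direction of perturbation (Theorems \ref{t:zero} and \ref{t:positive}).

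\begin{overview}
Section \ref{s:GP} solves the extremal problem for an arbitrary geometric program. Section \ref{s:cap} transfers the solution to capacity, and Section \ref{s:local} treats perturbations of a fixed operator. The letter $K$ denotes constants depending only on $n$ and $m$.
\end{overview}

\section{Unconstrained geometric programming}\label{s:GP}

Fix a finite family $(u_j)_{j\in J}$ of vectors in a euclidean space. For $d\in[0,\infty)^J$ set
\[
\Phi_d(y):=\sum_{j\in J}d_je^{\langle y,u_j\rangle},\qquad \Psi(d):=\inf_y\Phi_d(y).
\]
We write $|\cdot|$ for the $\ell^1$ norm on $\mathbb R^J$. Let $\mathcal P$ be the polytope of probability vectors $p$ on $J$ with $\sum_jp_ju_j=0$. The function $\Psi$ is non-decreasing and superadditive, and $\Psi(d)=0$ unless the support of $d$ contains that of an element of $\mathcal P$ (see \cite[Proposition 2.1]{BGT}). We therefore assume $\mathcal P\neq\emptyset$. For $v\in\mathcal P$, the arithmetic-geometric mean inequality gives
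\begin{equation}\label{e:G}
G_v(d):=\prod_{j:\,v_j>0}\Big(\frac{d_j}{v_j}\Big)^{v_j}\le\Psi(d)\le|d|.
\end{equation}
Our results depend on the vectors $u_j$ only through the number $N$ defined by
\[
1/N:=\min\{v_j : v\text{ is a vertex of }\mathcal P,\ v_j>0\}.
\]
We assume $N>1$; in the remaining case $\Psi$ is linear.

The extremal example will be the following. Choose a vertex $v$ and an index $k$ with $v_k=1/N$. Put $d^\circ_k:=0$ and $d^\circ_j:=v_j/(1-v_k)$ for $j\ne k$. The support of a vertex does not strictly contain the support of any element of $\mathcal P$. Together with \eqref{e:G}, this shows that for $r,s\ge0$
\begin{equation}\label{e:example}
|d^\circ|=1,\qquad\Psi(d^\circ)=0,\qquad
\Psi(rd^\circ+se_k)\ge Ns^{1/N}\Big(\frac r{N-1}\Big)^{1-1/N}.
\end{equation}

\subsection{Near-minimisers}

\begin{theorem}\label{t:GPnear}
Let $d\in[0,\infty)^J$, $\delta\in(0,1]$ and $\kappa:=\delta^{1-N}$. Then
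\[
\inf\big\{\Phi_d(y): e^{\langle y,u_j\rangle}\le\kappa\text{ for all }j\in J\big\}\le(1-\delta)\Psi(d)+\delta|d|.
\]
The infimum is attained if $\mathcal P$ has an element of full support. For $d=d^\circ$, equality holds for every $\delta$.
\end{theorem}

We first prove an inequality for a single vertex.

\begin{lemma}\label{l:vertex}
Let $v$ be a vertex of $\mathcal P$ and $d,d'\in[0,\infty)^J$. With $\delta$ and $\kappa$ as above,
\[
G_v(d+d')\le(1-\delta)G_v(d)+\delta|d|+\kappa|d'|.
\]
\end{lemma}

\begin{proof}
We may discard the coordinates outside the support of $v$, and assume that the remaining coordinates of $b:=d+d'$ are positive. Let $\theta:=\min_jd_j/b_j\in[0,1]$ be attained at the index $i$, and put $r:=d-\theta b$. Then $r\ge0$, $r_i=0$ and $(1-\theta)b=r+d'$.

Set $z_i:=\delta^{1-1/v_i}$ and $z_j:=\delta$ for $j\ne i$. These numbers are at most $\kappa$ and satisfy $\prod_jz_j^{v_j}=1$. By the arithmetic-geometric mean inequality,
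\[
(1-\theta)G_v(b)=G_v(r+d')\le\sum_jz_j(r_j+d_j')\le\delta|r|+\kappa|d'|.
\]
Also $G_v(\theta b)$ is at most $G_v(d)$ and at most $|\theta b|$, so
\[
\theta G_v(b)\le(1-\delta)G_v(d)+\delta|\theta b|.
\]
Add the two inequalities and use $|r|+|\theta b|=|d|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:GPnear}]
Suppose first that $\sum_jp_ju_j=0$ with all $p_j>0$. The upper bounds on the $\langle y,u_j\rangle$ then force lower bounds, so the admissible $y$ in the span of the $u_j$ form a compact set containing $0$. Let $y$ be a minimiser and put $w_j:=e^{\langle y,u_j\rangle}$. The constraints are linear in $y$, so the Karush--Kuhn--Tucker conditions provide $d'\in[0,\infty)^J$, with $d_j'=0$ unless $w_j=\kappa$, such that
\[
\sum_j(d_j+d'_j)w_ju_j=0.
\]
Hence $(d_j+d_j')w_j=\sum_v\lambda_vv_j$ for some $\lambda_v\ge0$, where $v$ runs over the vertices of $\mathcal P$.

Define $b^v_j:=\lambda_vv_j/w_j$. Then $\sum_vb^v=d+d'$, and $G_v(b^v)=\lambda_v$ because $\prod_jw_j^{v_j}=1$. Splitting each coordinate proportionally, we write $b^v=d^v+d'^{\,v}$ with non-negative vectors satisfying $\sum_vd^v=d$ and $\sum_vd'^{\,v}=d'$. Lemma \ref{l:vertex} gives
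\[
\Phi_d(y)+\kappa|d'|=\sum_v\lambda_v=\sum_vG_v(b^v)\le(1-\delta)\sum_vG_v(d^v)+\delta|d|+\kappa|d'|.
\]
The desired inequality follows, since $\sum_vG_v(d^v)\le\sum_v\Psi(d^v)\le\Psi(d)$.

In general, let $J_0$ index those $u_j$ which lie in the smallest face of $\mathrm{conv}\{u_j\}$ containing $0$. Every element of $\mathcal P$ is supported in $J_0$, and some element has support $J_0$. Let $y$ be the point obtained above for the restriction of $d$ to $J_0$. There is $y_0$ such that $\langle y_0,u_j\rangle$ is zero for $j\in J_0$ and negative otherwise. Then $y+sy_0$ is admissible for large $s$, and the terms with $j\notin J_0$ tend to zero as $s\to\infty$. This proves the inequality in general.

Finally, if $y$ is admissible and $s:=\delta^N/(N-1)$, then \eqref{e:example} gives
\begin{equation}\label{e:nearsharp}
\Phi_{d^\circ}(y)\ge\Psi(d^\circ+se_k)-\kappa s\ge\frac{N\delta}{N-1}-\frac{\delta}{N-1}=\delta,
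\end{equation}
which is the assertion about equality.
\end{proof}

\begin{remark}
A polynomial diameter bound which is uniform in $d$ was first proved in \cite[Theorem 1.5]{BBBCF}, by pigeonholing. Bounds depending on the smallest coefficient appear in \cite{BLNW,SV}. The decomposition into the pieces $b^v$ is borrowed from Murray--Chandrasekaran--Wierman \cite[proof of Theorem 5]{MCW}, who extend work of Reznick \cite{Rez} on non-negativity certificates. What we add is Lemma \ref{l:vertex} and its application to the multiplier $d'$.
\end{remark}

\subsection{Regularity}

Differentiating in $\delta$ shows that, for all $t\ge0$,
\begin{equation}\label{e:omegainf}
\omega_N(t)=\inf_{0<\delta\le1}\big(\delta(1-t)+\delta^{1-N}t\big).
\end{equation}
The minimiser is given by $\delta^N=(N-1)t/(1-t)$ if $0<t\le1/N$, and by $\delta=1$ if $t\ge1/N$.

\begin{theorem}\label{t:GPmod}
Suppose $a,b\in[0,\infty)^J$ satisfy $|a|,|b|\le1$ and $|a-b|\le t$. Then
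\begin{equation}\label{e:linear}
\Psi(b)\le(1-\delta)\Psi(a)+\delta(1-t)+\delta^{1-N}t\qquad(0<\delta\le1).
\end{equation}
The maximum of $|\Psi(a)-\Psi(b)|$ over all such pairs is $\omega_N(t)$.
\end{theorem}

\begin{proof}
Let $d$ be the coordinatewise minimum of $a$ and $b$, and $d':=b-d$, so that $|d'|\le t$. For $y$ admissible in Theorem \ref{t:GPnear} we have $\Phi_b(y)\le\Phi_d(y)+\kappa|d'|$. Therefore
\[
\Psi(b)\le(1-\delta)\Psi(d)+\delta|d|+\kappa|d'|\le(1-\delta)\Psi(a)+\delta|b|+(\kappa-\delta)t,
\]
which gives \eqref{e:linear}. By \eqref{e:omegainf} and symmetry, $|\Psi(a)-\Psi(b)|\le\omega_N(t)$. To obtain equality we may assume $t\le1/N$, and then \eqref{e:example} shows that $a=(1-t)d^\circ$ and $b=a+te_k$ will do.
\end{proof}

This is the sharp form of \cite[Theorem 4.5]{BBBCF}. In particular, $\Psi$ is continuous.

\section{Capacity}\label{s:cap}

\subsection{Capacity in terms of a transportation polytope}

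For an $m\times m$ matrix $M\succeq0$, the infimum of $\Tr(YM)$ over $Y\succ0$ with $\det Y=1$ is $m\det(M)^{1/m}$. Hence
\begin{equation}\label{e:bilinear}
\cc(\T)=\inf\{\Tr(Y\T(X)):X,Y\succ0,\ \det X=\det Y=1\}.
\end{equation}
We diagonalise both $X$ and $Y$. This passage to non-negative matrices is familiar from \cite{Gurvits,GGOW2}. Unlike the mixed discriminants used in \cite{BGT}, it produces coefficients which are linear in $\T$.

Take $J=[m]\times[n]$ and $u_{ij}=(e_i-\frac1m\boldsymbol 1_m,\,e_j-\frac1n\boldsymbol1_n)$. Then
\[
\Psi(d)=\inf\Big\{\sum_{i,j}d_{ij}\eta_i\xi_j:\ \eta_i,\xi_j>0,\ \prod_i\eta_i=\prod_j\xi_j=1\Big\},
\]
and $\mathcal P$ consists of the non-negative matrices with row sums $1/m$ and column sums $1/n$. For orthonormal bases $x=(x_j)$ of $\CC^n$ and $z=(z_i)$ of $\CC^m$, put
\[
d_{ij}(\T;x,z):=z_i^*\T(x_jx_j^*)z_i.
\]
In the opposite direction, a non-negative $m\times n$ matrix $a$ defines $\T_a\in\mathscr T_{n,m}$ by $\T_a(X):=\sum_{i,j}a_{ij}X_{jj}\,e_ie_i^*$.

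\begin{proposition}\label{p:transfer}
For these vectors $u_{ij}$ we have $N=L$. Moreover:
\begin{itemize}
\item[(i)] $\cc(\T)=\min_{x,z}\Psi(d(\T;x,z))$;
\item[(ii)] $|d(\T;x,z)|=\|\T\|_1$ and $|d(\T;x,z)-d(\T';x,z)|\le\|\T-\T'\|_1$;
\item[(iii)] $\cc(\T_a)=\Psi(a)$ and $\|\T_a-\T_b\|_1=|a-b|$.
\end{itemize}
\end{proposition}

\begin{proof}
The transportation polytope $L\mathcal P$ has integer marginals, hence integer vertices, so $N\le L$. Let $v_{ij}$ be the length of $[\frac{i-1}m,\frac im]\cap[\frac{j-1}n,\frac jn]$. The support of $v\in\mathcal P$ lies on a monotone staircase, so as a bipartite graph it has no cycle, and $v$ is a vertex. Since $L/m$ and $L/n$ are coprime, some $(i,j)\in J$ satisfies $\frac im-\frac{j-1}n=\frac1L$. For this pair $v_{ij}=1/L$, so $N=L$.

Part (i) follows from \eqref{e:bilinear} and the spectral theorem, the minimum being attained by continuity of $\Psi$. For (ii), observe that the $d_{ij}(\T;x,z)$ are the diagonal entries of the Choi matrix in the orthonormal basis $(\overline{x_j}\otimes z_i)$.

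For (iii), we have $\Tr(Y\T_a(X))=\sum a_{ij}Y_{ii}X_{jj}$. Hadamard's inequality gives $\prod_jX_{jj}\ge1$ and $\prod_iY_{ii}\ge1$, so it suffices to use diagonal matrices in \eqref{e:bilinear}. The last identity holds because the Choi matrices are diagonal.
\end{proof}

\subsection{Near-minimisers and the modulus of continuity}

\begin{theorem}\label{t:near}
For all $\T\in\mathscr T_{n,m}$ and $\delta\in(0,1]$ there are $X,Y\succ0$ of determinant one such that
\[
\|X\|_\op\|Y\|_\op\le\delta^{1-L}\qquad\text{and}\qquad\Tr(Y\T(X))\le(1-\delta)\cc(\T)+\delta\|\T\|_1.
\]
For $\T=\T_{d^\circ}$ and any $\delta$, no such pair makes the second inequality strict.
\end{theorem}

\begin{proof}
Choose minimising bases in Proposition \ref{p:transfer}(i) and apply Theorem \ref{t:GPnear}. The infimum there is attained because $\mathcal P$ contains a constant matrix. Take $X=\sum_j\xi_jx_jx_j^*$ and $Y=\sum_i\eta_iz_iz_i^*$.

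For the last assertion, the bound on $X$ and $Y$ gives $\Tr(Y\T_{d^\circ}(X))\ge\cc(\T_{d^\circ+se_k})-\delta^{1-L}s$. By Proposition \ref{p:transfer}(iii), we may conclude as in \eqref{e:nearsharp}.
\end{proof}

\begin{remark}
Since $m\det(\T(X))^{1/m}\le\Tr(Y\T(X))$ and $\|X^{-1}\|_\op\le\|X\|_\op^{n-1}$, Theorem \ref{t:near} contains the diameter bound in \cite[Theorem 3.3]{BGT}. For Kraus operators with integer entries, an earlier bound is due to Allen-Zhu--Garg--Li--Oliveira--Wigderson \cite[Theorem 6.1]{AGLOW}.
\end{remark}

\begin{theorem}\label{t:main}
The identity \eqref{e:main} holds for all $t\ge0$. More precisely, suppose that $\T,\T'\in\mathscr T_{n,m}$ satisfy $\|\T\|_1,\|\T'\|_1\le1$, $\|\T-\T'\|_1\le t$ and $\cc(\T)=\gamma<1$. Then
\begin{equation}\label{e:refined}
\cc(\T')\le\gamma+(1-\gamma)\,\omega_L\Big(\frac t{1-\gamma}\Big).
\end{equation}
When $n=m$, equality occurs in \eqref{e:refined} for every $\gamma\in[0,1)$ and every $t\ge0$.
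\end{theorem}

Since $\cc\le1$ on the unit ball of $\|\cdot\|_1$, it follows that for $n=m$ the modulus of continuity of $\capa$ on this ball is exactly
\[
n^{-n}\sup_{0\le\gamma<1}\Big[\Big(\gamma+(1-\gamma)\,\omega_n\Big(\frac t{1-\gamma}\Big)\Big)^n-\gamma^n\Big].
\]

\begin{proof}
Choose $x,z$ minimising for $\T$, and apply \eqref{e:linear} to $a=d(\T;x,z)$ and $b=d(\T';x,z)$. By Proposition \ref{p:transfer},
\[
\cc(\T')-\cc(\T)\le\delta(1-\cc(\T)-t)+\delta^{1-L}t\qquad(0<\delta\le1).
\]
In view of \eqref{e:omegainf}, this gives \eqref{e:refined} and the upper bound in \eqref{e:main}. Equality in \eqref{e:main} holds for $\T_a,\T_b$ with $a,b$ extremal in Theorem \ref{t:GPmod}.

Now let $n=m$. We may assume $t\le(1-\gamma)/n$. Let $S:=\sum_{j<n}e_je_{j+1}^*$ and
\begin{equation}\label{e:cycle}
a:=\frac\gamma nI+\frac{1-\gamma-t}{n-1}S,\qquad b:=a+te_ne_1^*.
\end{equation}
Then $|a|\le|b|=1$ and $|a-b|=t$. We have $\Psi(a)\ge G_{I/n}(a)=\gamma$, and the choice $\xi_j=\eta_j^{-1}=\tau^{j-(n+1)/2}$ with $\tau\to0$ shows that $\Psi(a)=\gamma$. With $v:=(S+e_ne_1^*)/n$, superadditivity and \eqref{e:G} give
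\[
\Psi(b)\ge\gamma+G_v\Big(b-\frac\gamma nI\Big)=\gamma+(1-\gamma)\,\omega_n\Big(\frac t{1-\gamma}\Big).\qedhere
\]
\end{proof}

\begin{remark}
Matrices like \eqref{e:cycle} are classical in eigenvalue perturbation theory. Malavolta--Nieuwboer--Ramachandran--Walter \cite{MNRW} recently used them to show that the Sinkhorn limit can be exponentially sensitive to its input.
\end{remark}

\subsection{H\"older estimates}

\begin{corollary}
The inequality \eqref{e:three} holds for all $n\ge2$.
\end{corollary}

\begin{proof}
By homogeneity take $R=1$, so that $\|\T\|_1,\|\T'\|_1\le n$. Put $\varepsilon:=\|\T-\T'\|$, $r:=\capa(\T)^{1/n}$ and $r':=\capa(\T')^{1/n}$. We may assume $r<r'\le1$. For $X,Y$ as in Theorem \ref{t:near} we have $|\Tr(Y(\T'-\T)(X))|\le n\delta^{1-n}\varepsilon$, and so
\[
r'-r\le\delta(1-r)+\delta^{1-n}\varepsilon.
\]
This also holds trivially for $\delta>1$. Choosing $\delta^n=\varepsilon/(1-r)$ gives $r'-r\le2\delta(1-r)$. By convexity of the $n$th power,
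\[
r'^{\,n}-r^n\le\frac{r'-r}{1-r}(1-r^n)\le2\delta(1-r^n)^{1/n}\le2(n\varepsilon)^{1/n}\le3\varepsilon^{1/n}.\qedhere
\]
\end{proof}

For rectangular operators, $\capa$ may be more regular than $\cc$, and one more argument is needed.

\begin{theorem}\label{t:exponent}
The largest $\alpha$ for which \eqref{e:BGT} holds on every compact subset of $\mathscr T_{n,m}$ is $1/\max\{g,n/g\}$.
\end{theorem}

\begin{proof}
Let $b\in(0,1]^{J}$. On the span of the $u_{ij}$, the function $\Phi_b$ is coercive with positive definite Hessian. Thus $\Psi$ is smooth at $b$, and for the minimising $\eta,\xi$ we have $\partial\Psi/\partial b_{ij}=\eta_i\xi_j$ and $p:=(b_{ij}\eta_i\xi_j/\Psi(b))\in\mathcal P$. We claim that
\begin{equation}\label{e:claim}
\Psi(b)^Lp_{ij}^g\le Kb_{ij}\qquad\text{for all }(i,j)\in J.
\end{equation}

Repeat each row of $gp$ exactly $L/m$ times and each column $L/n$ times. The result is a doubly stochastic $L\times L$ matrix $q$, and so a convex combination of at most $L^2$ permutation matrices. After permuting columns we may assume $q_{kk}\ge L^{-2}$ for all $k$. Call an arc $k\to l$ on $[L]$ \emph{heavy} if $q_{kl}\ge L^{-2}$, and \emph{light} otherwise.

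Suppose that no heavy arc leaves $Z\subseteq[L]$. Then $Z$ is the set of columns with a heavy entry in a row from $Z$. This set is closed under taking copies of columns, so $L/n$ divides $\#Z$. If row $k$ is a copy of a row from $Z$, then $k\in Z$ because $k\to k$ is heavy, so $L/m$ divides $\#Z$ too. Hence $L/g$ divides $\#Z$. Each strongly connected component of the heavy graph is a difference of two nested sets of this kind, so there are at most $g$ components.

Let $q_{kl}=gp_{ij}=:\sigma$ be a copy of the entry $(i,j)$. We construct a permutation $\pi$ with $\pi(k)=l$ and $\prod_rq_{r\pi(r)}\ge L^{-2L}\sigma^g$. If $k=l$, take the identity. Otherwise, some permutation in the convex combination sends $k$ to $l$ and has weight at least $\sigma L^{-2}$. So there is a path from $l$ to $k$ along entries of size at least $\sigma L^{-2}$. Choose such a path with as few light arcs as possible and no repeated vertex. The vertex $l$ and the heads of its light arcs lie in distinct components, since otherwise a portion containing a light arc could be replaced by a heavy path. There are therefore at most $g-1$ light arcs. Closing the path with $k\to l$ and fixing all other points gives $\pi$. On the other hand, the factors $\eta$ and $\xi$ cancel in the product, so $\prod_rq_{r\pi(r)}\le g^L\Psi(b)^{-L}b_{ij}$. This proves \eqref{e:claim}.

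It follows that
\[
0\le\frac{\partial\Psi^{L/g}}{\partial b_{ij}}=\frac Lg\,\Psi^{L/g}\,\frac{p_{ij}}{b_{ij}}\le Kb_{ij}^{1/g-1}.
\]
Integrating one coordinate at a time, and using continuity, we see that $\Psi^{L/g}$ is H\"older of order $1/g$ on $[0,1]^J$. By Proposition \ref{p:transfer} and homogeneity, so is $\cc^{L/g}$ on bounded sets. As $\capa=m^{-m}(\cc^{L/g})^{g^2/n}$, we obtain \eqref{e:BGT} with $\alpha=\min\{1/g,g/n\}$.

Conversely, the extremal pair for \eqref{e:main} has $\capa(\T)=0$ and $\capa(\T')\asymp t^{m/L}=t^{g/n}$, so $\alpha\le g/n$. This suffices if $g=1$. If $g\ge2$, take the $g\times g$ matrices \eqref{e:cycle} with $\gamma=1/2$, and spread each entry evenly over a block of size $\frac mg\times\frac ng$. By the arithmetic-geometric mean inequality in each block, $\Psi$ is unchanged. Hence $\alpha\le1/g$.
\end{proof}

\subsection{Other capacities}

Let $\mathfrak g$ be a complex Lie algebra of operators on a finite-dimensional Hilbert space which is closed under adjoints, and let $\mathfrak p$ be its Hermitian part. For $\rho\succeq0$ define
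\[
\cc_{\mathfrak g}(\rho):=\inf_{H\in\mathfrak p}\Tr(e^H\rho).
\]
Up to powers and constants, this includes the capacities for reductive group actions in \cite{BFGOWW}, such as that of tensor scaling, and the complex form of the quiver capacity of \cite{CD1}. Fix a maximal commuting subspace $\mathfrak a\subseteq\mathfrak p$. Let $\Pi_j$ be the projections onto its joint eigenspaces, so that $y=\sum_j\langle y,u_j\rangle\Pi_j$ for $y\in\mathfrak a$. Let $N$ and $\Psi$ be associated with the weights $u_j$, under the standing assumptions of Section \ref{s:GP}.

\begin{theorem}
The maximum of $|\cc_{\mathfrak g}(\rho)-\cc_{\mathfrak g}(\rho')|$ over $\rho,\rho'\succeq0$ of trace at most one with $\Tr|\rho-\rho'|\le t$ is $\omega_N(t)$.
\end{theorem}

\begin{proof}
The Lie algebra $i\mathfrak p$ is compact, so $\mathfrak p$ is the union of the conjugates $U^*\mathfrak aU$, with $U$ in the group generated by $\exp(i\mathfrak p)$. Thus $\cc_{\mathfrak g}(\rho)=\inf_U\Psi\big((\Tr(\Pi_jU\rho U^*))_j\big)$, and the upper bound follows from Theorem \ref{t:GPmod}.

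For equality it suffices to show that $\rho_d:=\sum_jd_j\Pi_j/\Tr\Pi_j$ has $\cc_{\mathfrak g}(\rho_d)=\Psi(d)$. Restricting $H$ to $\mathfrak a$ gives one inequality. Conversely, given $H\in\mathfrak p$, let $y:=\sum_j\Pi_jH\Pi_j$. This is a limit of averages of $e^{iw}He^{-iw}$ over $w\in\mathfrak a$, so it lies in $\mathfrak p$. It commutes with $\mathfrak a$, so $y\in\mathfrak a$. Jensen's inequality for each state $\Pi_j/\Tr\Pi_j$ now gives $\Tr(e^H\rho_d)\ge\Phi_d(y)$.
\end{proof}

\section{Capacity near a fixed operator}\label{s:local}

\subsection{The pointwise exponent}

Fix $\T\in\mathscr T_{n,m}$ with Kraus operators $A_s$. For a subspace $V\le\CC^n$ write $AV:=\sum_sA_sV$ and
\[
\mathrm{def}(V):=\frac{\dim V}n-\frac{\dim AV}m,\qquad\beta:=\max_V\mathrm{def}(V)\ge0.
\]
We shall use the criterion, due to Gurvits \cite{Gurvits} for $n=m$ and extended in \cite{GGOW1}, that $\capa(\T)>0$ if and only if $\beta=0$.

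When $\beta=0$, call $V$ \emph{critical} if $\mathrm{def}(V)=0$. Put $V_0:=0$, and let $V_k$ be the sum of all subspaces which are minimal among the critical subspaces strictly containing $V_{k-1}$. Let $\ell$ be the first index with $V_\ell=\CC^n$. As $AV$ is the range of $\T(\Pi_V)$, where $\Pi_V$ is the orthogonal projection onto $V$, these notions do not depend on the choice of Kraus operators. For example, if the Kraus operators are $I$ and a square matrix $M$, the critical subspaces are the invariant subspaces of $M$, and $\ell$ is the size of its largest Jordan block.

\begin{theorem}\label{t:pointwise}
As $t\to0$, with implicit constants depending on $\T$,
\[
\sup_{\substack{\T'\in\mathscr T_{n,m}\\ \|\T'-\T\|\le t}}|\capa(\T')-\capa(\T)|\asymp
\begin{cases}t^{m\beta}&\text{if }\capa(\T)=0,\\ t^{1/\ell}&\text{if }\capa(\T)>0.\end{cases}
\]
\end{theorem}

We deduce this from two asymptotic formulae. A \emph{perturbation with direction} $\E$ is a family $\T^\varepsilon=\T+\varepsilon\E^\varepsilon\in\mathscr T_{n,m}$, indexed by a sequence $\varepsilon\downarrow0$, with $\E^\varepsilon\to\E$. The direction need not be completely positive. One example is $\T+\varepsilon\E_0$, where $\E_0(X):=\Tr(X)I$.

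For a pair $h=(B,C)$ of invertible matrices, the \emph{scaling} of a linear map $\cS$ is $\cS_h(X):=C\cS(BXB^*)C^*$. On $\mathscr T_{n,m}$ we have
\begin{equation}\label{e:scaling}
\cc(\cS_h)=|\det B|^{2/n}|\det C|^{2/m}\cc(\cS).
\end{equation}

\subsection{Operators of zero capacity}

Suppose $\beta>0$. Choose $V$ with $\mathrm{def}(V)=\beta$ and put $W:=AV$. Let $\D$ have Kraus operators $D_s:=\Pi_WA_s\Pi_V+\Pi_{W^\perp}A_s\Pi_{V^\perp}$, and set $\E^\flat(X):=\Pi_{W^\perp}\E(\Pi_VX\Pi_V)\Pi_{W^\perp}$.

\begin{theorem}\label{t:zero}
For every perturbation with direction $\E$,
\[
\cc(\T^\varepsilon)=\cc(\D+\E^\flat)\,\varepsilon^\beta+o(\varepsilon^\beta).
\]
The coefficient is positive for $\E=\E_0$.
\end{theorem}

\begin{proof}
Let $h=(B,C)$ with $B:=\Pi_V+\varepsilon^{1/2}\Pi_{V^\perp}$ and $C:=\Pi_W+\varepsilon^{-1/2}\Pi_{W^\perp}$. Since $\Pi_{W^\perp}A_s\Pi_V=0$, we have $CA_sB\to D_s$. Also $\varepsilon\E^\varepsilon_h\to\E^\flat$. By \eqref{e:scaling} and continuity, $\varepsilon^{-\beta}\cc(\T^\varepsilon)=\cc(\T_h^\varepsilon)\to\cc(\D+\E^\flat)$.

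It remains to check that no subspace $Z\le\CC^n$ has positive deficiency for $\D+\E_0^\flat$. If $Z\le V^\perp$, its image is $DZ$. Since $A(V\oplus Z)=W\oplus DZ$, its deficiency is $\mathrm{def}(V\oplus Z)-\beta\le0$. Otherwise $Z_1:=\Pi_VZ$ is non-zero, and the image of $Z$ is $AZ_1\oplus W^\perp$. Since $\dim Z\le\dim Z_1+n-\dim V$, its deficiency is at most $\mathrm{def}(Z_1)-\beta\le0$.
\end{proof}

\subsection{Operators of positive capacity}

Now suppose $\beta=0$. By \eqref{e:scaling}, we lose nothing by replacing $\T$ and its perturbations by a fixed scaling.

\begin{lemma}\label{l:normal}
After a scaling, there are orthogonal decompositions $\CC^n=\bigoplus_{k=1}^\ell E_k$ and $\CC^m=\bigoplus_{k=1}^\ell F_k$ with $V_k=E_1\oplus\dots\oplus E_k$ and $AV_k=F_1\oplus\dots\oplus F_k$ for which the following holds. If $A_s=D_s+U_s$, with $D_s$ block diagonal and $U_s$ strictly block upper triangular, then
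\begin{gather}
\sum_sD_s^*D_s=\frac In,\qquad\sum_sD_sD_s^*=\frac Im,\label{e:DS}\\
\sum_sD_s^*U_s=0,\qquad\sum_sU_sD_s^*=0.\label{e:harmonic}
\end{gather}
\end{lemma}

\begin{proof}
We use the following results of King \cite[Sections 3 and 6]{King}. A tuple of linear maps between two spaces is semistable if $n\dim W-m\dim V\ge0$ for every pair of subspaces $(V,W)$ with $V$ mapped into $W$, with equality for the whole spaces. Semistable tuples form an abelian category, and each semisimple object admits inner products for which \eqref{e:DS} holds.

In this category, the subobjects of $(A_s)$ are the pairs $(V,AV)$ with $V$ critical. Thus $(V_k,AV_k)$ is the socle series, and its successive quotients are semisimple. Choosing complements and King's inner products on them gives \eqref{e:DS}.

Let $U_s^{(j)}$ be the $j$th block superdiagonal of $A_s$. For $j=1,\dots,\ell-1$ in turn, replace $A_s$ by $(I+Q)A_s(I+P)$, with $P$ and $Q$ supported on the $j$th block superdiagonal. This preserves the filtrations, the diagonal and the earlier superdiagonals, and adds $QD_s+D_sP$ to $U_s^{(j)}$. Choose $P,Q$ so that the new tuple $(U_s^{(j)})_s$ is orthogonal to all tuples $(Q'D_s+D_sP')_s$ of this type. Then $\sum_sD_s^*U_s^{(j)}$ and $\sum_sU_s^{(j)}D_s^*$ vanish, since they are themselves supported on the $j$th block superdiagonal.
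\end{proof}

Assume from now on that $\T$ has this form. Let $\D$, $\mathcal U$ and $\mathcal N$ have Kraus operators $D_s$, $U_s$ and $U_s^{(1)}$ respectively, and put
\[
\E^\sharp(X):=\Pi_{F_\ell}\E(\Pi_{E_1}X\Pi_{E_1})\Pi_{F_\ell}.
\]
Say that $(P,Q)$ \emph{intertwines} if $QD_s=D_sP$ for all $s$, and define
\[
\Lambda(\cS):=\inf\{\Tr(Q^{-1}\cS(P)):P,Q\succ0\text{ and }(P,Q)\text{ intertwines}\}.
\]

\begin{theorem}\label{t:positive}
We have $\cc(\T)=1$ and, for every perturbation with direction $\E$,
\[
\cc(\T^\varepsilon)=1+\Lambda(\mathcal N+\E^\sharp)\,\varepsilon^{1/\ell}+o(\varepsilon^{1/\ell}).
\]
The coefficient is finite, and it is positive for $\E=\E_0$.
\end{theorem}

For instance, if every intertwining pair is block diagonal with scalar blocks, the arithmetic-geometric mean inequality evaluates the coefficient as
\[
\ell\Big(\Tr\E^\sharp(I)\prod_{k=2}^\ell\Tr\mathcal N(\Pi_{E_k})\Big)^{1/\ell}.
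\]

We need two lemmas. Write $\mu(\cS):=(\cS^*(I),\cS(I))$ and $\mu_0:=(I/n,I/m)$, and give pairs of Hermitian matrices the Hilbert--Schmidt inner product. The first lemma is of a known type (see \cite[Section 3.1]{GGOW2} and \cite{BFGOWW}), and Theorem \ref{t:near} gives a short proof.

\begin{lemma}\label{l:almost}
For all $\cS\in\mathscr T_{n,m}$ we have $\cc(\cS)\ge1-K\|\mu(\cS)-\mu_0\|$. In particular, $\cc(\D)=1$.
\end{lemma}

\begin{proof}
Apply Theorem \ref{t:near} with $\delta=1/2$. Then $X=e^P$ and $Y=e^Q$, where $P,Q$ are traceless and of norm at most $K$. Using $e^r\ge1+r$ in their eigenbases, we get
\[
\tfrac12\cc(\cS)+\tfrac12\|\cS\|_1\ge\Tr(Y\cS(X))\ge\|\cS\|_1+\langle(P,Q),\mu(\cS)-\mu_0\rangle.
\]
It remains to note that $|\|\cS\|_1-1|\le K\|\mu(\cS)-\mu_0\|$ and $\cc(\D)\le\|\D\|_1=1$.
\end{proof}

Let $\mathfrak z$ be the space of Hermitian pairs $(P,Q)$ with $QD_s+D_sP=0$ for all $s$.

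\begin{lemma}\label{l:first}
Suppose that $\mathcal R^\tau\in\mathscr T_{n,m}$ satisfy $\mathcal R^\tau\to\D$ and $\mu(\mathcal R^\tau)=\mu_0+\tau M+o(\tau)$ along a sequence $\tau\downarrow0$, where $M=(M_1,M_2)$. Then
\[
\Tr M_2-K\|\Pi_{\mathfrak z}M\|+o(1)\le\frac{\cc(\mathcal R^\tau)-1}\tau\le\Tr M_2+o(1).
\]
\end{lemma}

\begin{proof}
The upper bound follows from $\cc(\mathcal R^\tau)\le\Tr\mathcal R^\tau(I)$. For the lower bound, define a symmetric operator on Hermitian pairs by
\[
\Delta(P,Q):=\big(P/n+\D^*(Q),\ Q/m+\D(P)\big).
\]
By \eqref{e:DS}, its quadratic form is $\sum_s\|QD_s+D_sP\|^2$, so its range is $\mathfrak z^\perp$. Choose $(P,Q)$ with $M+\Delta(P,Q)=\Pi_{\mathfrak z}M$, and let $h:=(e^{\tau P/2},e^{\tau Q/2})$. Expanding to first order gives
\[
\mu(\mathcal R^\tau_h)=\mu_0+\tau\big(M+\Delta(P,Q)\big)+o(\tau)=\mu_0+\tau\Pi_{\mathfrak z}M+o(\tau).
\]
Put $\lambda:=\Tr P/n+\Tr Q/m$. By \eqref{e:scaling} and Lemma \ref{l:almost},
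\[
\cc(\mathcal R^\tau)=e^{-\tau\lambda}\cc(\mathcal R^\tau_h)\ge1-\tau\lambda-K\tau\|\Pi_{\mathfrak z}M\|+o(\tau).
\]
Finally, $\lambda$ is the trace of the second component of $\Delta(P,Q)=\Pi_{\mathfrak z}M-M$. Hence $-\lambda\ge\Tr M_2-K\|\Pi_{\mathfrak z}M\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:positive}]
Let $\mathscr G$ be the Lie group of invertible pairs $(B,C)$ with $CD_sB=D_s$ for all $s$, with product $(B,C)(B',C')=(BB',C'C)$. Scaling by an element of $\mathscr G$ fixes $\D$, and $\cc(\D)=1$. By \eqref{e:scaling}, it therefore preserves the capacity of every operator.

For arbitrary complex $P,Q$, \eqref{e:DS} gives
\[
\sum_s\|QD_s-D_sP\|^2=\frac{\|P\|^2}n+\frac{\|Q\|^2}m-2\operatorname{Re}\Tr(Q^*\D(P)).
\]
The right-hand side is unchanged on passing to $(P^*,Q^*)$, so the intertwining pairs form an algebra closed under adjoints. If $(B,C)\in\mathscr G$, then $(B,C^{-1})$ intertwines, and hence so does $(BB^*,(C^*C)^{-1})$. Conversely, each positive definite intertwining pair arises in this way from $(P^{1/2},Q^{-1/2})\in\mathscr G$. Writing $\cS:=\mathcal N+\E^\sharp$, we obtain
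\[
\Lambda(\cS)=\inf_{h\in\mathscr G}f(h),\qquad\text{where } f(h):=\Tr\cS_h(I).
\]
Closure under adjoints also gives $BD_s^*=D_s^*C^{-1}$ for $h=(B,C)\in\mathscr G$. By \eqref{e:harmonic}, the cross terms $\sum_sD_s^*CU_sB$ and $\sum_sCU_sBD_s^*$ vanish, and so
\begin{equation}\label{e:split}
\mu(\T_h)=\mu_0+\mu(\mathcal U_h)\qquad(h\in\mathscr G).
\end{equation}

Put $\tau:=\varepsilon^{1/\ell}$ and define $h_\tau=(B_\tau,C_\tau)\in\mathscr G$ by
\[
B_\tau:=\sum_k\tau^{k/2}\Pi_{E_k},\qquad C_\tau:=\sum_k\tau^{-k/2}\Pi_{F_k}.
\]
Then $C_\tau U_s^{(j)}B_\tau=\tau^{j/2}U_s^{(j)}$. In particular $\T_{h_\tau}\to\D$, so $\cc(\T)=1$ by continuity. Moreover $\tau^{-1/2}B_\tau\to\Pi_{E_1}$ and $\tau^{\ell/2}C_\tau\to\Pi_{F_\ell}$. It follows that
\[
\mathcal U_{h_\tau}=\tau\mathcal N+o(\tau),\qquad\varepsilon\E^\varepsilon_{h_\tau}=\tau\E^\sharp+o(\tau).
\]
Fix $h\in\mathscr G$. By \eqref{e:split}, Lemma \ref{l:first} applies to $\mathcal R^\tau:=\T^\varepsilon_{h_\tau h}$ with $M=\mu(\cS_h)$. Thus
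\begin{equation}\label{e:sandwich}
f(h)-K\|\Pi_{\mathfrak z}\mu(\cS_h)\|\le\liminf\frac{\cc(\T^\varepsilon)-1}\tau\le\limsup\frac{\cc(\T^\varepsilon)-1}\tau\le f(h).
\end{equation}
The middle terms do not depend on $h$. Hence $f$ is bounded below, and the upper limit is at most $\Lambda(\cS)$.

For $(P,Q)\in\mathfrak z$, the curve $h\cdot(e^{rP/2},e^{rQ/2})$ lies in $\mathscr G$, and the derivative of $f$ along it at $r=0$ is $\langle(P,Q),\mu(\cS_h)\rangle$. Give $\mathscr G$ a left-invariant Riemannian metric. This metric is complete, so by Ekeland's principle \cite{Eke} a smooth function which is bounded below has points of arbitrarily small gradient. Hence $\inf_h\|\Pi_{\mathfrak z}\mu(\cS_h)\|=0$. Since $f\ge\Lambda(\cS)$, the lower limit in \eqref{e:sandwich} is at least $\Lambda(\cS)$. This proves the expansion.

Finally, let $\E=\E_0$. Then $\cS$ is completely positive, so $\Lambda(\cS)\ge0$. Suppose $\Lambda(\cS)=0$. By \eqref{e:DS}, every intertwining pair satisfies
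\begin{equation}\label{e:traces}
\Tr P/n=\Tr Q/m.
\end{equation}
Normalise a minimising sequence by $\|Q\|_\op=1$, so that $\Tr\cS(P)\le\Tr(Q^{-1}\cS(P))\to0$. By \eqref{e:traces}, a subsequence converges to an intertwining pair $P,Q\succeq0$ with $P\neq0$ and $\cS(P)=0$. Thus $\Pi_{E_1}P\Pi_{E_1}=0$, and $U_s^{(1)}P=0$ for all $s$.

Choose $k\ge2$ with $P_k:=\Pi_{E_k}P\Pi_{E_k}\ne0$, and put $Q_k:=\Pi_{F_k}Q\Pi_{F_k}$. Let $E$ and $F$ be the ranges of $P_k$ and $Q_k$. The pair $(P_k,Q_k)$ intertwines, and therefore so does $(\Pi_E,\Pi_F)$, which is a polynomial in it. Hence $D_sE\le F$, and $\dim E/n=\dim F/m$ by \eqref{e:traces}. Also $U_s^{(1)}P_k=\Pi_{F_{k-1}}U_s^{(1)}P\Pi_{E_k}=0$. Consequently
\[
A(V_{k-2}\oplus E)\le AV_{k-2}\oplus F,
\]
and $V_{k-2}\oplus E$ is critical. It contains a subspace which is minimal among the critical subspaces strictly containing $V_{k-2}$, and by definition that subspace lies in $V_{k-1}$. This contradicts $(V_{k-2}\oplus E)\cap V_{k-1}=V_{k-2}$.
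\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pointwise}]
A fixed scaling changes only the implicit constants, so Theorem \ref{t:zero} or Theorem \ref{t:positive} applies. Recall that $\capa=(\cc/m)^m$. The perturbation $\T+\varepsilon\E_0$ gives the lower bound. If the upper bound failed, there would be a sequence $\varepsilon\downarrow0$ and operators $\T^\varepsilon$ with $\|\T^\varepsilon-\T\|\le\varepsilon$ for which the relevant ratio tends to infinity. A subsequence has a direction, contradicting the asymptotic formula.
\end{proof}

\begin{remark}
Theorem \ref{t:positive} is modelled on the Lidskii--Vishik--Lyusternik theory of eigenvalue perturbation (see \cite{MBO}), from which the idea of rescaling by powers of $\varepsilon^{1/\ell}$ is taken. Filtrations of semistable representations, with harmonic off-diagonal parts, are used by Haiden--Katzarkov--Kontsevich--Pandit \cite{HKKP} to study gradient flows. The length of a chain of blocks also governs the singularity of the Dyson equation in work of Kr\"uger--Renfrew \cite{KR}. Chindris--Derksen \cite{CD} degenerate to the block diagonal to prove that quiver capacity with rational exponents is semi-algebraic. Semi-algebraicity yields power laws along rays, but does not identify their exponents or coefficients.
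\end{remark}

\begin{thebibliography}{99}
\bibitem{AGLOW} Z. Allen-Zhu, A. Garg, Y. Li, R. Oliveira, A. Wigderson, \textit{Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing}, arXiv:1804.01076.

\bibitem{Aud} K. M. R. Audenaert, \textit{A sharp continuity estimate for the von Neumann entropy}, J. Phys. A \textbf{40} (2007), 8127--8136.

\bibitem{BBBCF} J. Bennett, N. Bez, S. Buschenhenke, M. G. Cowling, T. C. Flock, \textit{On the nonlinear Brascamp--Lieb inequality}, Duke Math. J. \textbf{169} (2020), 3291--3338.

\bibitem{BGT} N. Bez, A. Gauvan, H. Tsuji, \textit{Operator capacity, the Brascamp--Lieb inequality and geometric programming}, arXiv:2508.02118.

\bibitem{BFGOWW} P. B\"urgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, A. Wigderson, \textit{Towards a theory of non-commutative optimization: geodesic 1st and 2nd order methods for moment maps and polytopes}, Proc. FOCS 2019, 845--861.

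\bibitem{BLNW} P. B\"urgisser, Y. Li, H. Nieuwboer, M. Walter, \textit{Interior-point methods for unconstrained geometric programming and scaling problems}, arXiv:2008.12110.

\bibitem{CD1} C. Chindris, H. Derksen, \textit{The capacity of quiver representations and Brascamp--Lieb constants}, Int. Math. Res. Not. IMRN (2022), 19399--19430.

\bibitem{CD} C. Chindris, H. Derksen, \textit{Algebraicity of the Brascamp--Lieb constants}, arXiv:2603.09057.

\bibitem{Eke} I. Ekeland, \textit{On the variational principle}, J. Math. Anal. Appl. \textbf{47} (1974), 324--353.

\bibitem{GGOW1} A. Garg, L. Gurvits, R. Oliveira, A. Wigderson, \textit{Algorithmic and optimization aspects of Brascamp--Lieb inequalities, via operator scaling}, Geom. Funct. Anal. \textbf{28} (2018), 100--145.

\bibitem{GGOW2} A. Garg, L. Gurvits, R. Oliveira, A. Wigderson, \textit{Operator scaling: theory and applications}, Found. Comput. Math. \textbf{20} (2020), 223--290.

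\bibitem{Gurvits} L. Gurvits, \textit{Classical complexity and quantum entanglement}, J. Comput. System Sci. \textbf{69} (2004), 448--484.

\bibitem{HKKP} F. Haiden, L. Katzarkov, M. Kontsevich, P. Pandit, \textit{Semistability, modular lattices, and iterated logarithms}, J. Differential Geom. \textbf{123} (2023), 21--66.

\bibitem{King} A. D. King, \textit{Moduli of representations of finite dimensional algebras}, Quart. J. Math. Oxford \textbf{45} (1994), 515--530.

\bibitem{KR} T. Kr\"uger, D. Renfrew, \textit{Singularity degree of structured random matrices}, arXiv:2108.08811.

\bibitem{MNRW} G. Malavolta, H. Nieuwboer, A. Ramachandran, M. Walter, \textit{Robustness of hidden-variable theories and matrix scaling}, arXiv:2609.14519.

\bibitem{MBO} J. Moro, J. V. Burke, M. L. Overton, \textit{On the Lidskii--Vishik--Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure}, SIAM J. Matrix Anal. Appl. \textbf{18} (1997), 793--817.

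\bibitem{MCW} R. Murray, V. Chandrasekaran, A. Wierman, \textit{Newton polytopes and relative entropy optimization}, arXiv:1810.01614.

\bibitem{Rez} B. Reznick, \textit{Forms derived from the arithmetic-geometric inequality}, Math. Ann. \textbf{283} (1989), 431--464.

\bibitem{SV} D. Straszak, N. K. Vishnoi, \textit{Maximum entropy distributions: bit complexity and stability}, Proc. Mach. Learn. Res. \textbf{99} (2019), 2861--2891.
\end{thebibliography}

\end{document}
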